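\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{Optimal change point detection and localization between the Kolmogorov--Smirnov and total variation distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changes in a sequence of arbitrary univariate distributions can be detected and localized at parametric rates when their sizes are measured in the Kolmogorov--Smirnov distance. In total variation, no uniform guarantee is possible. We determine what happens in between, for every norm that depends only on the ordering of the real line. A single rank-based algorithm, running in nearly linear time, is minimax optimal for all of these norms up to logarithmic factors, and for all $p$-variation norms up to constants. The parametric rates hold for a given norm if and only if the uniform distributions on the odd and on the even integers up to $2r$ are $O(r^{-2/5})$ apart. There is a strongest norm with this property, which we identify, and the $p$-variation norm has it exactly when $p\geq 5/3$. Beyond this boundary an intermediate phase appears, in which changes are detectable but the localization error depends on their spacing. For the distance generated by $r$ intervals, with jump size $\kappa$ and $\Delta$ observations between changes, the minimax error is of order $\kappa^{-2}+r/(\Delta\kappa^4)+r^4/(\Delta^4\kappa^6)$ observations.
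\end{abstract}

\section{Introduction}

Nonparametric change point analysis looks for the times at which the distribution of a sequence changes, without a model for the distributions. Early theory for one change is due to \citet{carlstein} and \citet{dumbgen}, and \citet{zou} treated multiple changes. Surveys are given by \citet{yu} and \citet{song}.

The minimax theory for univariate data starts with \citet{mpywr}. They measure the size $\kappa$ of a change in the Kolmogorov--Smirnov (KS) distance. With $n$ observations per time point and changes at least $\delta$ time points apart, they find a phase transition at $\kappa^2\delta n\asymp1$ and a localization error of order $1/(n\kappa^2)$, both up to logarithmic factors. These are the rates of the Gaussian mean model, so that dropping all distributional assumptions appears to cost nothing.

That conclusion is only as strong as the distance in which it is stated. The densities $1\pm\cos(2\pi rx)$ on $[0,1]$ are far apart in total variation, but their KS distance is $1/(\pi r)$. The KS theory asks for about $r^2$ observations between changes and returns an error of about $r^2$ observations. The method of this paper detects such a change from about $r^{4/5}$ observations, and localizes it with bounded error from about $r$ observations, knowing nothing about either density.

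This raises two questions. What is the strongest distance for which nonparametric change point analysis has parametric rates? What are the rates beyond it? We answer both among the norms that, like KS, ignore the scale of measurement.

\subsection*{Problem formulation}

\begin{assumption}[Model]\label{as1}
The real random variables $Y_{t,i}$, for $1\le t\le T$ and $1\le i\le n_t$, are independent, and $Y_{t,i}$ has distribution $F_t$. There are integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=T$ such that $F_t\ne F_{t+1}$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$. We write
\[
n_{1:t}=n_1+\dots+n_t,\qquad N=n_{1:T},\qquad \tau_k=n_{1:\eta_k},\qquad \nu_k=F_{\eta_k}-F_{\eta_k+1},
\]
and let $\Delta_k$ be any number with $1\le\Delta_k\le\min\{\tau_k-\tau_{k-1},\,\tau_{k+1}-\tau_k\}$.
\end{assumption}

The distributions and the sample sizes $n_t\geq1$ are arbitrary. Each jump $\nu_k$ is a signed measure of total mass zero. Let $\psi_\#\nu$ denote the image of $\nu$ under a map $\psi$.

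\begin{definition}[Ordinal norm]
A norm on the finite signed measures on $\R$ of total mass zero is \emph{ordinal} if
\[
\|\nu\|=\sup\big\{\|\psi_\#\nu\|:\ \psi:\R\to\R\text{ nondecreasing with finite range}\big\}.
\]
Its \emph{profile} is $\varphi(r)=\|\zeta_r\|/r$. Here $\zeta_r$, the comb with $r$ teeth, puts mass $+1$ on each of $1,3,\dots,2r-1$ and mass $-1$ on each of $2,4,\dots,2r$.
\end{definition}

An ordinal norm is thus computed from binned data and sees only the order of the bins. The KS distance is ordinal, with $\varphi(r)=1/r$. So is the total variation norm $|\nu|(\R)$, with $\varphi(r)=2$. Two classical families lie between them:
\[
A_r(\nu)=\sup\sum_{i=1}^r|\nu(I_i)|,\qquad V_p(\nu)=\sup\Big(\sum_i|\nu(I_i)|^p\Big)^{1/p}.
\]
The first supremum is over $r$ disjoint intervals \citep{devroye}. The norm $A_1$ is within a factor $2$ of KS, and $A_r$ is the $L_1$ distance for densities that cross fewer than $r$ times. The second supremum is over all finite families of disjoint intervals. It is the $p$-variation of the difference of the distribution functions \citep{dudley}, and has profile $(2r)^{1/p}/r$.

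For minimax statements we take $n_t=n$, an integer $\delta$ with $T\ge4\delta$, and put
\[
\Delta=\delta n,\qquad L=\log(T/\delta).
\]
Given a norm, $\mathcal P(\kappa,\delta)$ is the class of models with $\eta_{k+1}-\eta_k\ge\delta$ and $\|\nu_k\|\ge\kappa$ for all $k$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection*{Summary of results}

\begin{itemize}
\item \textbf{The strongest norm with parametric rates.} The condition $\kappa^2\delta n\gtrsim L$ suffices to recover the changes if and only if $\varphi(r)=O(r^{-2/5})$. This holds if and only if the norm is dominated by
\begin{equation}\label{eq-star}
\|\nu\|_*=\sum_{j\ge0}2^{-2j/5}A_{2^j}(\nu).
\end{equation}
The localization error $1/(n\kappa^2)$ is then attainable too (Theorem~\ref{thm-class}). For $p$-variation, the condition is $p\ge5/3$.

\item \textbf{The rates beyond it.} For every $A_r$ and every $V_p$ with $p>1$, we find the phase transition and the minimax localization error up to constants (Corollaries~\ref{cor-Ar} and \ref{cor-p}).

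\item \textbf{One algorithm for all norms.} For any ordinal norm, the profile determines the smallest jump that can be localized to a given accuracy, up to logarithmic factors. One algorithm, which is not told the norm, attains all of these bounds (Theorem~\ref{thm-general}). It runs in time $O(N\log^2N)$.
\end{itemize}

These results are out of reach of an analysis that compares a CUSUM statistic with its population version in the given norm. If $\widehat F$ is the empirical distribution of $M$ draws from a continuous $F$, then $A_M(\widehat F-F)\ge1$. Hence $\|\widehat F-F\|_*\gtrsim M^{-2/5}$, which is much larger than the jumps of size $M^{-1/2}$ that we localize.

\subsection*{Outline}

Section~\ref{sec-met} describes the algorithm. Section~\ref{sec-theory} states the upper and lower bounds and relates them to earlier work. All proofs are in the Appendices.

\section{Methodology}\label{sec-met}

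List the observations in time order as $X_1,\dots,X_N$. Attach to each an independent uniform variable, used to break ties in all comparisons. The method learns a set of values on which the data to the left and right of a location differ. It then detects and localizes a change in the frequency of that set. The integer $r_0\geq1$ below is optional, with default value $1$, and $j_0=\lfloor\log_2r_0\rfloor$.

\begin{algo}[Learning a separating set]\label{alg1}
The input is a left and a right block of $8M$ observations each, where $M=2^J\geq2$. Split each block into parts of sizes $M$, $4M$, $M$ and $M$, and discard the rest.
\begin{enumerate}[nosep]
\item For $i<M$, use a fair coin to select the $i$th observation of the left or the right first part. Call the selected values \emph{anchors}, and sort them as $Z_1<\dots<Z_{M-1}$. Put $Z_0=-\infty$ and $Z_M=\infty$. For $0\le j\le J$, the \emph{cells of level $j$} are the $2^j$ intervals $(Z_{(h-1)M/2^j},Z_{hM/2^j}]$.
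\item From each second part, retain an independent Poisson$(M)$ number of observations, capped at $4M$. For a set $S$, let $D(S)$ be the number of retained left observations in $S$ minus the number of retained right observations in $S$.
\item For $0\le l\le j\le J$ and each sign, let $S^\pm_{j,l}$ be the union of the $2^l$ cells of level $j$ with the largest values of $\pm D$, omitting those with $\pm D\le0$. Give this candidate the weight
\[
u_{j,l}=2\log\big(1+\min\{|j-j_0|,\,J-j\}\big)+2\log(1+j-l).
\]
\item Let $\widehat F$ and $\widehat G$ be the empirical distributions of the third parts. Let $\widehat S$ be a candidate maximizing $|\widehat F(S)^{1/2}-\widehat G(S)^{1/2}|-2\sqrt{u_{j,l}/M}$.
\end{enumerate}
The output is $\widehat S$ and its frequencies $\hat p_1$ and $\hat p_2$ in the left and right fourth parts.
\end{algo}

A \emph{window} is a set of indices $(z-2w,z+2w]\subset(0,N]$, where $w\ge16$ is a power of two and the centre $z$ is a multiple of $w$. Its \emph{flanks} are $(z-2w,z-w]$ and $(z+w,z+2w]$.

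\begin{algo}[Detection and localization]\label{alg2}
The input is the data and a level $\alpha\in(0,1/2]$.
\begin{enumerate}[nosep]
\item Run Algorithm~\ref{alg1} on the flanks of every window, with $M=w/8$. Flag the window if
\[
|\sqrt{\hat p_1}-\sqrt{\hat p_2}|>2\sqrt{M^{-1}\log\{8N^2/(\alpha w^2)\}}.
\]
\item Visit the flagged windows in order of increasing length, and keep each one that is disjoint from those already kept. Let $z_1<\dots<z_{\widehat K}$ be the kept centres, with $z_0=0$ and $z_{\widehat K+1}=N$.
\item For each $k$, let $w$ be the largest power of two not exceeding $\frac14\min\{z_k-z_{k-1},z_{k+1}-z_k\}$. Let $z$ be a multiple of $w$ nearest to $z_k$. Using the output for this window, put $\theta=(\sqrt{\hat p_1}+\sqrt{\hat p_2})^2/4$ and choose
\[
\hat\tau_k\in\operatorname*{arg\,max}_{z-w\le u\le z+w}\ \sign(\hat p_1-\hat p_2)\sum_{i=z-w+1}^u\big(\mathbf 1\{X_i\in\widehat S\}-\theta\big).
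\]
If $(z,w)$ does not define a window, put $\hat\tau_k=z_k$.
\item Let $\hat\eta_k$ minimize $|n_{1:t}-\hat\tau_k|$ over $t$.
\end{enumerate}
\end{algo}

Algorithm~\ref{alg1} takes $O(M\log M)$ operations, by sorting and cumulative sums. There are at most $N/w$ windows for each $w$, so Algorithm~\ref{alg2} takes $O(N\log^2N)$ operations.

\section{Theory}\label{sec-theory}

\subsection{The effective jump size}

We say that Algorithm~\ref{alg2} has \emph{accuracy} $(m_k)$ if there is an event $\mathcal E$, of probability at least $1-\alpha$, on which $\widehat K=K$, and
\[
\PP\big(\mathcal E,\ |n_{1:\hat\eta_k}-n_{1:\eta_k}|\ge y\,m_k\big)\le Ce^{-cy}\qquad\text{for all $k$ and all }y>0.
\]
When $n_t=n$, the error at the $k$th change is then of order $m_k/n$ time points. Define
\begin{equation}\label{eq-s}
s_{r,\Delta}(x)=\min\Big\{x,\ x^2\sqrt{\frac\Delta r},\ \frac{x^3\Delta^2}{r^2}\Big\},\qquad
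\Lambda(r,\Delta)=\log\Big(2+\min\Big\{\Big|\log\frac r{r_0}\Big|,\ \log_+\frac\Delta r\Big\}\Big).
\end{equation}
The next theorem says that a jump of size $x$ in $A_r$ is as easy as a Gaussian mean shift of size $s_{r,\Delta}(x)$. The iterated logarithm $\Lambda$ pays for not knowing $r$.

\begin{theorem}\label{thm-upper}
Let Assumption~\ref{as1} hold. Suppose that for each $k$ there is an integer $r_k\ge1$ such that $s_k=s_{r_k,\Delta_k}(A_{r_k}(\nu_k))$ satisfies
\begin{equation}\label{eq-snr}
\Delta_ks_k^2\ge C_{\rm SNR}\Big\{\log\frac N{\alpha\Delta_k}+\Lambda(r_k,\Delta_k)\Big\},
\end{equation}
where $C_{\rm SNR}$ is a large absolute constant. Then Algorithm~\ref{alg2} has accuracy $(s_k^{-2})$.
\end{theorem}

\subsection{Phase transition and minimax optimality}\label{sec-phase}

We consider two impossibility statements, with infima over all estimators, possibly randomized:
\begin{align}
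\inf\ \sup_{\mathcal P(\kappa,\delta)}\ &\PP(\widehat K\ne K)\ge1/3,\label{eq-nodet}\\
\inf\ \sup_{\mathcal P(\kappa,\delta)}\ &\PP\Big(\widehat K\ne K\ \text{ or }\ \max_k|\hat\eta_k-\eta_k|\ge\epsilon/2\Big)\ge1/3.\label{eq-noloc}
\end{align}

\begin{theorem}\label{thm-lower}
Fix an ordinal norm, an integer $r\ge1$ and $x\in(0,1]$. Let $\kappa\le x\varphi(r)/3200$ and $s=s_{r,\Delta}(x)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Delta s^2\le cL$, then \eqref{eq-nodet} holds.
\item If $\epsilon\in\{1,\dots,\delta\}$ and $\epsilon ns^2\le c$, then \eqref{eq-noloc} holds, even with the maximum restricted to $k=1$.
\end{enumerate}
\end{theorem}

In particular, none of the three terms of $s_{r,\Delta}$ can be improved. For total variation we may let $r\to\infty$, so that \eqref{eq-nodet} holds at every sample size when $\kappa$ is a small constant.

\begin{corollary}\label{cor-Ar}
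Measure jumps in $A_r$, let $\kappa\le c$, and put
\begin{equation}\label{eq-m}
m=\frac1{\kappa^2}+\frac r{\Delta\kappa^4}+\frac{r^4}{\Delta^4\kappa^6}.
\end{equation}
If $\Delta\ge Cm\log\{T/(\alpha\delta)\}$, then Algorithm~\ref{alg2} with $r_0=r$ has accuracy $m$ on $\mathcal P(\kappa,\delta)$. If $\Delta\le cmL$, then \eqref{eq-nodet} holds. Moreover, \eqref{eq-noloc} holds for every integer $1\le\epsilon\le\min\{\delta,cm/n\}$.
\end{corollary}

For fixed $\alpha$, solving $\Delta\asymp mL$ places the phase transition at
\begin{equation}\label{eq-phase}
\delta n\asymp\frac{L+\sqrt{rL}}{\kappa^2}+\frac{r^{4/5}L^{1/5}}{\kappa^{6/5}}.
\end{equation}
On the other hand, $m\asymp\kappa^{-2}$ only when $\delta n\gtrsim r/\kappa^2$. Thus for $r\gg L$ there are three phases: recovery is impossible, then possible with an error that depends on the spacing, and finally possible at the parametric rate. For $r=1$ the middle phase is empty, so it cannot be seen in the KS theory.

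\subsection{Arbitrary ordinal norms}\label{sec-norms}

In this subsection $r_0=1$. For $1\le m\le\Delta$ let $R=\Delta m^{1/4}$, and for $r\le R$ let
\[
\beta(r)=\max\Big\{m^{-1/2},\ \Big(\frac r{\Delta m}\Big)^{1/4},\ \Big(\frac rR\Big)^{2/3}\Big\}\le1 .
\]
This is the solution of $s_{r,\Delta}(\beta)=m^{-1/2}$. Define
\[
\rho(\Delta,m)=\max_{1\le r\le R}\varphi(r)\beta(r),\qquad
\rho^+(\Delta,m)=\sum_{j\geq0:\,2^j\le R}\varphi(2^j)\beta(2^j)\sqrt{\Lambda(2^j,\Delta)} .
\]

\begin{theorem}\label{thm-general}
The following hold for every ordinal norm.
\begin{enumerate}[label=(\roman*),nosep]
\item Under Assumption~\ref{as1}, suppose that $1\le m_k\le\Delta_k/\log\{N/(\alpha\Delta_k)\}$ and $\|\nu_k\|\ge C\rho^+(\Delta_k,m_k)$ for all $k$. Then Algorithm~\ref{alg2} has accuracy $(m_k)$.
\item Suppose that $\kappa\le c\rho(\Delta,m)$. Then \eqref{eq-noloc} holds for every integer $1\le\epsilon\le m/n$. If also $m\ge\Delta/L$, then \eqref{eq-nodet} holds.
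\item We have $\rho^+\le C\rho\,\log(e\Delta)\sqrt{\log(2+\log\Delta)}$. If $\varphi(r)\asymp r^{-\gamma}$ for some $\gamma>0$, then
\[
\rho^+\lesssim m^{-1/2}+(\Delta m^{1/4})^{-\gamma}\lesssim\rho,
\]
with constants depending only on the norm.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor-p}
Measure jumps in $V_p$, with $1<p<\infty$. The conclusions of Corollary~\ref{cor-Ar} hold with $r_0=1$, with constants depending on $p$, and with
\[
m=\kappa^{-2}+\Delta^{-4}\kappa^{-4p/(p-1)} .
\]
For fixed $\alpha$, the phase transition is at $\delta n\asymp L\kappa^{-2}+L^{1/5}\kappa^{-4p/(5p-5)}$.
\end{corollary}

The second term of this threshold is dominated by the first, uniformly in $\kappa$ and $L$, exactly when $p\ge5/3$. This is a case of the following classification.

\begin{theorem}\label{thm-class}
For an ordinal norm, the following are equivalent. In each statement $C_0$ may depend on the norm.
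\begin{enumerate}[label=(\alph*),nosep]
\item There is $C_0$ such that, whenever $\kappa^2\delta n\ge C_0\log(T/\delta)$, some estimator satisfies $\PP(\widehat K\ne K)\le1/4$ throughout $\mathcal P(\kappa,\delta)$.
\item There is $C_0$ such that $\varphi(r)\le C_0r^{-2/5}$ for all $r$.
\item There is $C_0$ such that $\|\nu\|\le C_0\|\nu\|_*$ for all $\nu$.
\item There is $C_0$ such that, under Assumption~\ref{as1}, Algorithm~\ref{alg2} has accuracy $(C_0\|\nu_k\|^{-2})$ whenever $\|\nu_k\|^2\Delta_k\ge C_0\log\{N/(\alpha\Delta_k)\}$ for all $k$.
\end{enumerate}
The norm $\|\cdot\|_*$ in \eqref{eq-star} is ordinal and satisfies these conditions. Up to equivalence, it is therefore the unique strongest ordinal norm that does so.
\end{theorem}

The exponent can be read from the proof of the lower bound. Suppose that two distributions differ by $r\gg\Delta$ symmetric oscillations. The ranks carry information about an oscillation only if it receives at least three observations. About $\Delta^3/r^2$ oscillations do so, against random fluctuations of order $\sqrt\Delta$. Changes of constant total variation can therefore be hidden once $r\gtrsim\Delta^{5/4}$. A norm with parametric rates must assign them size $O(\Delta^{-1/2})$, which at that value of $r$ is $O(r^{-2/5})$.

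\subsection{Comparisons}

\begin{itemize}
\item \citet{mpywr} require $\kappa^2\delta n\gtrsim\log N$ in the KS distance and obtain error $\log N/(n\kappa^2)$. They assume comparable $n_t$, and their random intervals must have length $O(\delta)$. Theorem~\ref{thm-class}(d) needs neither restriction, and it replaces KS by a norm that is larger by a factor of order $r^{3/5}$ on $\zeta_r$. \citet{dumbgen} allows general seminorms for a single change, but only those for which the empirical process is bounded. \citet{mpywr2} use the supremum distance between densities, under a smoothness assumption.

\item The multiplicity term $\log(T/\delta)$ and the use of local refitting are known from the Gaussian model \citep{verzelen}. Step 2 of Algorithm~\ref{alg2} follows \citet{baranowski} and \citet{pilliat}. The latter give a general way to aggregate local tests, which also applies to KS tests. Classifiers were used to locate changes by \citet{londschien}. \citet{hore} address the separate question of distribution-free confidence sets for a change.

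\item The closest work is \citet{dkn}. They show that two-sample testing in $A_r$, with constant error probability, needs $\sqrt r/\kappa^2+r^{4/5}/\kappa^{6/5}$ observations. This is \eqref{eq-phase} with $L\asymp1$. Our lower bounds use their symmetric oscillation and their reduction to ranks by Ramsey's theorem. Our upper bound shares their use of sample-based partitions at several resolutions. They do not consider localization, small error probabilities or general norms.

\item \citet{gp} study the trade-off between training and test sample sizes in likelihood-free testing. For nearly uniform distributions on $r$ points, their result gives the first two terms of \eqref{eq-m}. \citet{ghp} show that sets built from signs of count differences yield optimal tests at small error probabilities, and Lemma~\ref{lem-sign} follows their argument.
\end{itemize}

To our knowledge, the third term of \eqref{eq-m}, the rates for general ordinal norms and the classification in Theorem~\ref{thm-class} are new.

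\subsection{Choice of tuning parameter}

Only $\alpha$ has to be chosen. The parameter $r_0$ serves to make Corollary~\ref{cor-Ar} exact. With the default $r_0=1$, that corollary keeps the same localization error, and $\log\{T/(\alpha\delta)\}$ increases by at most $\log(2+\log r)$.

We have not optimized the constants, and we make no claim about performance in small samples. For norms whose profile is not a power, we do not know whether the logarithmic gap in Theorem~\ref{thm-general}(iii) can be closed.

\appendix

\section{Proof of Theorem~\ref{thm-upper}}

\subsection{The learned set}

For distributions $F$ and $G$ write $\nu=F-G$, $\mu=(F+G)/2$ and $d(S)=|F(S)^{1/2}-G(S)^{1/2}|$. Then
\begin{equation}\label{eq-d}
d(S)\ge\frac{|\nu(S)|}{2\sqrt{\mu(S)}}\ge\frac{|\nu(S)|}2 .
\end{equation}

\begin{proposition}\label{prop-learn}
Run Algorithm~\ref{alg1} on independent samples from $F$ and $G$. Let $\kappa=A_r(\nu)$ and $s=s_{r,M}(\kappa)$. If $Ms^2\ge C\Lambda(r,M)$, then $d(\widehat S)\ge cs$ with probability at least $1-Ce^{-cMs^2}$.
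\end{proposition}

\begin{proof}
Replace an observation $X$ with tie-breaker $V$ by $\mu((-\infty,X))+V\mu(\{X\})$. Almost surely this preserves all comparisons, and it does not decrease $A_r(\nu)$. We may thus assume that $\mu$ is Lebesgue measure on $[0,1]$ and that $A_r(\nu)\geq\kappa$. The anchors are then i.i.d.\ uniform, and $f(u)=\nu((0,u])$ is $2$-Lipschitz.

Since $s\le\kappa\le2$, the hypothesis makes $M$ as large as we wish. The caps in Step 2 are exceeded with probability at most $2e^{-M}$, so we treat the counts as exactly Poisson.

\medskip\noindent\textbf{Step 1: flat and steep pieces.}
Put $a=\kappa/(4r)$ and $b=\max\{a/8,100/M\}$. Take $r$ disjoint intervals with $\sum|\nu(I)|\ge3\kappa/4$. By continuity of $f$, each contains $\lfloor|\nu(I)|/a\rfloor$ disjoint subintervals with $\nu$-mass $\pm a$. This gives $2r$ such intervals, which we call pieces.

A piece $(u,v]$ is \emph{flat} if $v-u>2b$, $|f-f(u)|\le a/4$ on $[u,u+b]$, and $|f-f(v)|\le a/4$ on $[v-b,v]$. Otherwise it is \emph{steep}. A steep piece contains an interval $I$ of length at most $b$ with $|\nu(I)|>a/4$. By the Lipschitz bound, steep pieces exist only if $b=100/M$.

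We show in Steps 2--4 that, with probability at least $1-Ce^{-cMs^2}$, there are an integer $i\ge0$ and a candidate $S$ of weight $u$ such that
\begin{equation}\label{eq-good}
d(S)\ge c\,s\,2^{i/8},\qquad u\le C\Lambda(r,M)\,2^{i/4}.
\end{equation}

\medskip\noindent\textbf{Step 2: at least $r$ pieces are steep.}
Cut $[0,1]$ into $M$ equal bins. An interval of length $100/M$ meets at most $101$ of them. Hence there are $r$ disjoint intervals, each inside one bin and each with $|\nu(I)|\ge a'=a/404$. Let $k_h$ of them lie in bin $h$.

Fix $y\in\R$. In each of these intervals, $f$ maps the set $\{|f-y|\ge a'/4\}$ onto a set of measure at least $a'/2$. The former set therefore has measure at least $a'/4$.

Call a bin good if it contains exactly two anchors and the cell $I$ between them has $|\nu(I)|\ge a'/4$. A bin contains exactly two anchors with probability at least $c$, and they are then independent and uniform in it. Take $y$ to be the value of $f$ at one of them. It follows that bin $h$ is good with probability at least $ck_hMa'$. The expected number of good bins is thus at least $cM\kappa$.

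Moving one anchor changes that number by at most $2$. By McDiarmid's inequality, there are at least $cM\kappa$ good bins with probability at least $1-e^{-cM\kappa^2}$. Their cells have $\mu(I)\le1/M$ and $|\nu(I)|\le2/M$. So the quantity $\Gamma$ of Lemma~\ref{lem-sign}, for the cells of level $J$, satisfies
\[
\Gamma\ge cM\kappa\cdot Ma^2\ge c\kappa^3M^2/r^2\ge cs .
\]
By that lemma and \eqref{eq-d}, one of $S^\pm_{J,J}$ satisfies \eqref{eq-good} with $i=0$, with the required probability. Its weight is $0$.

\medskip\noindent\textbf{Step 3: at least $r$ pieces are flat, and the anchors.}
Fix $r$ flat pieces. Their $2r$ end intervals, each of length $b$, are disjoint, so $2rb\le1$. Let $\ell=M/2^{j^*}$ be the largest power of two not exceeding $Mb/4$. Then $4/b\le2^{j^*}<8/b$. An end interval with at least $\ell$ anchors contains an endpoint of a cell of level $j^*$.

By the binomial Chernoff bound, $\lceil r/2\rceil$ given end intervals all have fewer than $\ell$ anchors with probability at most $e^{-Mrb/32}$. There are at most $4^r$ choices of them. Since $Mb\ge100$ and $rb\ge\kappa/32$, the total probability is at most $e^{-Mrb/64}\le e^{-cM\kappa}$.

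Outside this event, more than $r/2$ of the fixed pieces contain an interval that is a union of cells of level $j^*$ and has $|\nu(I)|\ge a/2$. Over these intervals, $\sum|\nu(I)|\ge\kappa/16$.

Let $q=2^{j_1}$ be the power of two in $[2r,4r)$, and note that $j_1\le j^*$. Decompose each of the intervals into maximal cells of level at least $j_1$. An interval uses at most two cells of each level above $j_1$, so at most $q$ cells of any one level are used in total. Since $\sum_{i\geq0}2^{-i/8}\le13$, there are $0\le i\le j^*-j_1$ and a union $S^*$ of at most $q$ cells of level $j=j_1+i$ with
\[
|\nu(S^*)|\ge\kappa_i:=\kappa\,2^{-i/8}/416 .
\]
By symmetry, assume that $\nu(S^*)>0$. For every $i$ in this range,
\begin{equation}\label{eq-depth}
2^{-i}\ge q/2^{j^*}\ge rb/4\ge\max\{\kappa/128,\ 25r/M\}.
\end{equation}

Let $\mathcal U_i$ be the family of unions of at most $q$ cells of level $j_1+i$. It has at most $(e2^i)^q\le e^{4r(i+1)}$ members. Put $y_i=8(i+1)2^{-i}$. Uniform spacings are exchangeable, so a union of $q$ cells with given indices has the same length, in law, as the first $M2^{-i}$ spacings. If $y_i<1$, this length exceeds $y_i$ with probability
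\[
\PP\{\mathrm{Bin}(M-1,y_i)<M2^{-i}\}\le e^{-My_i/16}.
\]
By \eqref{eq-depth}, the union bound over $\mathcal U_i$ is at most $\exp(-M2^{-i}/3)$. The sum of these bounds over $i$ is at most $Ce^{-cM\kappa}$. We may therefore also assume that $\mu(S)\le y_i$ for all $S\in\mathcal U_i$.

\medskip\noindent\textbf{Step 4: at least $r$ pieces are flat, and the counts.}
Condition on anchors with the properties found in Step 3. Put $\sigma=(i+1)\sqrt{r2^{-i}/M}$. By \eqref{eq-depth}, $r(i+1)/M\le\sigma$. Let $C_1$ be a large constant.

Suppose first that $\kappa_i>C_1\sigma$. The variable $D(S)$ is a difference of independent Poisson variables, with mean $M\nu(S)$ and variance $2M\mu(S)$. Apply Bernstein's inequality with exponent $4r(i+1)+c_1M\kappa^2$, and take a union bound over $\mathcal U_i$. With probability at least $1-2e^{-c_1M\kappa^2}$,
\[
\max_{S\in\mathcal U_i}|D(S)/M-\nu(S)|\le C\big(\sigma+\kappa\sqrt{c_1y_i}+c_1\kappa^2\big)\le\kappa_i/4 .
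\]
The last inequality holds for large $C_1$ and small $c_1$, because $\sqrt{y_i}\le C2^{-i/8}$ and $\kappa\le128\cdot2^{-i}$. The candidate $S^+_{j,j_1}$ maximizes $D$ over $\mathcal U_i$, so its $\nu$-mass is at least $\kappa_i/2$. By \eqref{eq-d},
\[
d(S^+_{j,j_1})\ge\kappa_i/(4\sqrt{y_i})\ge c\,s\,2^{i/8}.
\]

Suppose next that $\kappa_i\le C_1\sigma$. Apply the Cauchy--Schwarz inequality to the cells of $S^*$. The quantity $\Gamma$ of Lemma~\ref{lem-sign}, for the cells of level $j$, satisfies
\[
\Gamma\ge\frac{\nu(S^*)^2}{\nu(S^*)+\sqrt{qy_i/M}+q/M}\ge\frac{c\kappa_i^2}\sigma
\ge c\,\kappa^2\sqrt{\frac Mr}\,\frac{2^{i/4}}{i+1}\ge c\,s\,2^{i/8}.
\]
By that lemma and \eqref{eq-d}, one of $S^\pm_{j,j}$ has $d\ge cs2^{i/8}$ with probability at least $1-e^{-cMs^2}$.

In both cases the weight of the candidate is at most $C\Lambda(r,M)+4\log(1+i)$. This proves \eqref{eq-good}.

\medskip\noindent\textbf{Step 5: selection.}
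The third parts are independent of the candidates, and $\sum_{j,l}e^{-u_{j,l}}\le C$. Fix $v>0$. By Lemma~\ref{lem-root}, with probability at least $1-Ce^{-v}$ the empirical value of $d$ at every candidate is within $2\sqrt{u_{j,l}/M}+2\sqrt{v/M}$ of the true value. For the candidate in \eqref{eq-good}, this gives
\[
d(\widehat S)\ge d(S)-4\sqrt{u/M}-4\sqrt{v/M}.
\]
Take $v$ to be a small multiple of $Ms^2$ and use $Ms^2\ge C\Lambda(r,M)$.
\end{proof}

\subsection{Detection and localization}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Multiplying $\Delta_k$ by $y\ge1$ does not decrease $s_k$, and it multiplies the right side of \eqref{eq-snr} by at most $y$. We may therefore assume that $\Delta_k=\min\{\tau_k-\tau_{k-1},\tau_{k+1}-\tau_k\}$. Since $s_k\le2$, condition \eqref{eq-snr} makes $\Delta_k$ as large as we wish. Say that a window \emph{covers} $\tau_k$ if it contains both $\tau_k$ and $\tau_k+1$.

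\medskip\noindent\textbf{Step 1: the flagged windows.}
By Lemma~\ref{lem-root}, a window that covers no change is flagged with probability at most $\alpha w^2/(2N^2)$. Summing over at most $N/w$ centres and over the powers of two $w\le N/4$ gives at most $\alpha/4$.

For each $k$, fix a window $W_k$ with $\Delta_k/800<w\le\Delta_k/400$ and $|z-\tau_k|\le w/2$. Its flanks are samples from $F_{\eta_k}$ and $F_{\eta_k+1}$, and $M\asymp\Delta_k$. By Proposition~\ref{prop-learn} and Lemma~\ref{lem-root}, $|\sqrt{\hat p_1}-\sqrt{\hat p_2}|\ge cs_k$, except with probability
\[
Ce^{-c\Delta_ks_k^2}\le\alpha\Delta_k/(2N).
\]
By \eqref{eq-snr}, the window is then flagged. Let $\mathcal E$ be the event that every $W_k$ is flagged and every flagged window covers a change. Since $\sum_k\Delta_k\le N$, we have $\PP(\mathcal E)\ge1-\alpha$.

\medskip\noindent\textbf{Step 2: the number of changes.}
On $\mathcal E$, the window $W_k$ is either kept or meets a kept window that is no longer than itself. That window covers a change within distance $\Delta_k/50$ of $\tau_k$, which must be $\tau_k$. So each $\tau_k$ is covered by a kept window of length at most $\Delta_k/100$, and this window covers no other change.

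Kept windows are disjoint and each covers a change, so there are no further ones. Hence $\widehat K=K$ and $|z_k-\tau_k|\le\Delta_k/200$. The window used for $k$ in Step 3 of the algorithm then has $\Delta_k/9\le w\le\Delta_k/3$ and $|z-\tau_k|<w$. At most four windows have these properties, and all of them lie in $(\tau_{k-1},\tau_{k+1}]$. By a union bound, it suffices to analyze one such window, fixed in advance.

\medskip\noindent\textbf{Step 3: the location.}
Let $p_1=F_{\eta_k}(\widehat S)$, $p_2=F_{\eta_k+1}(\widehat S)$ and $d=|\sqrt{p_1}-\sqrt{p_2}|$. Except with probability $Ce^{-c\Delta_ks_k^2}$, we have $d\ge cs_k$ and $|\sqrt{\hat p_h}-\sqrt{p_h}|\le d/4$ for $h=1,2$. Condition on such an output of Algorithm~\ref{alg1}, and suppose by symmetry that $p_1>p_2$. Then $\hat p_1>\hat p_2$ and
\[
\sqrt{p_2}+d/4\le\sqrt\theta\le\sqrt{p_1}-d/4 .
\]

The observations between the flanks are independent of this output. If $\hat\tau_k>\tau_k$, the frequency of $\widehat S$ on $(\tau_k,\hat\tau_k]$ is at least $\theta$. If $\hat\tau_k<\tau_k$, its frequency on $(\hat\tau_k,\tau_k]$ is at most $\theta$. By Lemma~\ref{lem-root}, the conditional probability that $|\hat\tau_k-\tau_k|\ge y/(2s_k^2)$ is at most $2e^{-cy}$.

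The exceptional probability $Ce^{-c\Delta_ks_k^2}$ is also at most $Ce^{-cy}$ when $y\le2\Delta_ks_k^2$. For larger $y$ such an error is impossible, since $|\hat\tau_k-\tau_k|\le2w<\Delta_k$. Finally, $|n_{1:\hat\eta_k}-\tau_k|\le2|\hat\tau_k-\tau_k|$.
\end{proof}

\section{Auxiliary lemmas and proofs}

\begin{lemma}\label{lem-root}
Let $\hat p_t$ be the mean of the first $t$ terms of an i.i.d.\ Bernoulli$(p)$ sequence. For $m,y>0$, the probability that $\sqrt{\hat p_t}\ge\sqrt p+y$ for some $t\ge m$ is at most $e^{-my^2}$. The same bound holds for $\sqrt{\hat p_t}\le\sqrt p-y$.
\end{lemma}

\begin{proof}
This is a maximal form of a standard inequality. Let $\sqrt\theta=\sqrt p\pm y$. We may assume that $p,\theta\in(0,1)$, as the other cases are trivial or follow by a limit. On the event in question, the likelihood ratio martingale of Bernoulli$(\theta)$ against Bernoulli$(p)$ reaches $\exp\{m\,\mathrm{KL}(\theta\|p)\}$. Apply Ville's inequality and $\mathrm{KL}(\theta\|p)\ge(\sqrt\theta-\sqrt p)^2$.
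\end{proof}

\begin{lemma}\label{lem-sign}
For the cells $I$ of a fixed finite partition, let $D(I)$ be the difference of Poisson variables with means $MF(I)$ and $MG(I)$, all independent. Put
\[
\Gamma=\sum_I\frac{\nu(I)^2}{|\nu(I)|+\sqrt{\mu(I)/M}+1/M}.
\]
Let $S^+$ and $S^-$ be the unions of the cells with $D>0$ and with $D<0$. Then $\nu(S^+)-\nu(S^-)\ge c\Gamma$ with probability at least $1-e^{-cM\Gamma^2}$.
\end{lemma}

\begin{proof}
The difference is the sum of the independent variables $\xi_I=\nu(I)\sign D(I)$. Fix a cell, drop it from the notation, and assume by symmetry that $\nu>0$. Put $\lambda=2M\mu$ and $v=M\nu\le\lambda$.

We first bound the mean. Since $\PP(D=-h)=(G/F)^h\,\PP(D=h)$ for $h\geq1$, we have
\[
\E\sign D=\E\tanh\{|D|\operatorname{artanh}(v/\lambda)\}\ge\E\tanh(|D|v/\lambda),
\]
with the obvious interpretation if $G=0$. Also $\E D^2=\lambda+v^2$ and $\E D^4\le8(v^4+3\lambda^2+\lambda)$. By the Paley--Zygmund inequality, $D^2\ge\lambda/2$ with probability at least $c\min\{1,\lambda\}$. On this event $|D|\ge\max\{1,\sqrt{\lambda/2}\}$. Treating $\lambda\le1$ and $\lambda>1$ separately gives $\E\sign D\ge cv/(v+\sqrt\lambda+1)$. Hence $\sum_I\E\xi_I\ge c\Gamma$.

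Next, Chernoff's bound gives $\PP(D\le0)\le e^{-M(\sqrt F-\sqrt G)^2}\le e^{-M\nu^2/(4\mu)}$. The variable $\nu-\xi$ lies in $[0,2\nu]$ and vanishes when $D>0$. Therefore
\[
\E\exp\{M(\nu-\xi)^2/(16\mu)\}\le2 .
\]
So $\xi_I-\E\xi_I$ is sub-Gaussian with variance proxy $C\mu(I)/M$. The proxies sum to $C/M$, and the claim follows.
\end{proof}

For an ordinal norm put $\Phi(r)=\|\zeta_r\|=r\varphi(r)$ and $\Phi(0)=0$. Moving finitely many atoms while keeping their order does not change the norm, since the move and its inverse are both admissible maps $\psi$. Thus $\Phi$ is subadditive. Merging the two atoms of a tooth shows that $\Phi$ is nondecreasing. Consequently
\begin{equation}\label{eq-Phi}
\Phi(r')\le\Phi(r)(1+r'/r),\qquad \varphi(r)\le\varphi(1),\qquad \varphi(r')\le2\varphi(r)\ \text{ if }r'\ge r.
\end{equation}

\begin{lemma}\label{lem-decomp}
For every ordinal norm and every integer $J\ge0$,
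\[
\|\nu\|\le7\sum_{0\le j<J}\varphi(2^j)A_{2^j}(\nu)+4\varphi(2^J)\,|\nu|(\R).
\]
\end{lemma}

\begin{proof}
The right side does not increase under nondecreasing maps, so we may take $\nu$ to be supported on $\{1,\dots,h\}$. Identify such a measure with $f(i)=\nu(\{1,\dots,i\})$, where $f(0)=f(h)=0$.

Suppose that a function $g$ of this type has $\max|g|\le a$ and total variation at most $V$. Let $k(y)$ be the number of maximal runs of $\{g>y\}$ if $y>0$, and of $\{g<y\}$ if $y<0$. The indicator of such a level set corresponds to a comb with $k(y)$ teeth, and $\int k(y)\,dy\le V/2$. Writing $g$ as a signed integral of these indicators and using \eqref{eq-Phi}, we get for every $r$
\begin{equation}\label{eq-layer}
\|g\|\le\int_{-a}^a\Phi(k(y))\,dy\le\varphi(r)(2ra+V).
\end{equation}

Let $a_j=2^{-j}A_{2^j}(\nu)$, which is nonincreasing in $j$. Starting from $i=0$, mark each index at which $f$ first differs by more than $a_j$ from its value at the previous mark. By the definition of $A_{2^j}$, there are fewer than $2^j$ marks after $0$. Let $f_j$ take the value of $f$ at the latest mark, except that $f_j(h)=0$.

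Then $f_0=0$, $\max|f-f_j|\le a_j$, and $f_j$ has variation at most $A_{2^j}(\nu)$. Apply \eqref{eq-layer} to $f_{j+1}-f_j$ with $r=2^j$, $a=2a_j$ and $V=3A_{2^j}(\nu)$. Apply it to $f-f_J$ with $r=2^J$, $a=a_J$ and $V=2|\nu|(\R)$. Adding these bounds proves the lemma.
\end{proof}

\section{Proofs of Section~\ref{sec-phase}}

A \emph{grid} is a partition of a bounded interval into finitely many intervals. The first lemma is the reduction used by \citet{dkn}.

\begin{lemma}\label{lem-ramsey}
Fix a grid, a test $\phi:\R^N\to[0,1]$ and $\gamma>0$. There are a test $\phi'$ depending only on ranks and a nondecreasing map $\psi$ with finite range, sending distinct grid intervals to disjoint sets, such that
\[
|\E\phi(\psi(X_1),\dots,\psi(X_N))-\E\phi'(X_1,\dots,X_N)|\le2\gamma
\]
whenever the $X_i$ are independent with densities that are step functions on the grid.
\end{lemma}

\begin{proof}
Colour each set $\{z_1<\dots<z_N\}$ of positive integers by the vector of values $\lfloor\phi(z_{\pi(1)},\dots,z_{\pi(N)})/\gamma\rfloor$, indexed by permutations $\pi$. By Ramsey's theorem, some infinite set has all of its $N$-element subsets of one colour. On tuples of distinct points of this set, $\phi$ is within $\gamma$ of a rank test $\phi'$.

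Split each grid interval into $\lceil N^2/\gamma\rceil$ equal parts. Let $\psi$ map the parts, in order, to distinct points of the infinite set. With probability at least $1-\gamma$, no two observations fall in the same part.
\end{proof}

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is subadditive over products.

\begin{lemma}\label{lem-prior}
Let $\Delta\ge1$ and $r\ge400$ be integers, $x\in(0,1]$ and $s=s_{r,\Delta}(x)$. There is a random step function $g:[0,1]\to[-1,1]$ on a fixed grid, with $\int g=0$, for which the distributions $F$ and $G$ with densities $1+g$ and $1-g$ have the following properties. In (b) and (c), laws are averaged over $g$.
\begin{enumerate}[label=(\alph*),nosep]
\item With probability at least $0.99$, some nondecreasing map that is constant on the grid intervals sends $F-G$ to $\pm a\zeta_{\lceil r/2\rceil}$ with $a\ge x/(4r)$.
\item Draw $N_1$ points from $F$ and $N_2$ points from $G$, where $N_1,N_2\in[\Delta,3\Delta]$. The $\chi^2$ divergence of the law of the ranks from the uniform law is at most $C(e^{C\Delta s^2}-1)$.
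\item Add a third sample of size $1\le m\le\Delta$, drawn either entirely from $F$ or entirely from $G$. The two resulting laws of the ranks satisfy $H^2\le Cms^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ranks are equivalent, as an experiment, to the \emph{word} that lists the sample labels in increasing order of the observations. Replace each sample size by an independent Poisson variable with four times that mean. By Chebyshev's inequality, all the new sizes are at least the old ones with probability at least $(3/4)^3$. This probability is the same under every hypothesis. Conditioning on the event multiplies $\chi^2$ and $H^2$ by at most a constant, and random subsampling can only decrease them.

It therefore suffices to treat Poisson samples. All likelihood ratios below are relative to $g=0$, and $\E_0$ denotes expectation under that law.

\medskip\noindent\textbf{Case 1: $s=\min\{x,x^2\sqrt{\Delta/r}\}$.}
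We use the prior of \citet{paninski}. Cut $[0,1]$ into $r$ equal bins, each with an independent fair sign $\xi$. Let $g=x\xi$ on the left half of the bin and $g=-x\xi$ on the right half. At least $r/2$ bins have the same sign. Keeping $\lceil r/2\rceil$ of these and collapsing each other bin to a point gives (a), with $a=x/r$.

We reveal the observations themselves, so that the bins are independent. Put $\lambda=4(N_1+N_2)/r$. For (b), the likelihood ratio of one bin has second moment $\cosh(\lambda x^2)\le\exp(\min\{\lambda x^2,\lambda^2x^4\})$. The product over the bins is at most $e^{C\Delta s^2}$.

For (c), consider one bin. Let $W_+$ and $W_-$ be the likelihood ratios of the third sample when it comes from $F$ and $\xi=\pm1$. Put $U=(W_++W_-)/2$ and $V=(W_+-W_-)/2$. The Hellinger distance between Poisson processes gives
\[
\E_0(V^2/U)\le\E_0\big(\sqrt{W_+}-\sqrt{W_-}\big)^2\le\frac{4m}r\big(\sqrt{1+x}-\sqrt{1-x}\big)^2\le\frac{8mx^2}r .
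\]
Let $\bar\xi$ be the posterior mean of $\xi$ given the first two samples. It equals the analogue of $V/U$ for those samples, so the same calculation gives $\E\bar\xi^2\le\min\{1,2\lambda x^2\}$.

Given the first two samples, the third has likelihood ratios $U\pm\bar\xi V$ under the two hypotheses, and
\[
\Big(\sqrt{U+\bar\xi V}-\sqrt{U-\bar\xi V}\Big)^2\le2\bar\xi^2V^2/U .
\]
Summing over the bins gives $H^2\le Cmx^2\min\{1,\Delta x^2/r\}=Cms^2$.

\medskip\noindent\textbf{Case 2: $s=x^3\Delta^2/r^2$.}
Here $x\Delta\le r$. Cut $[0,1]$ into $\Delta$ equal bins, and each bin into $Q=\lceil r/(x\Delta)\rceil$ equal \emph{sites}. Make each site active independently with probability $x$. Let $g$ equal $+1,-1,-1,+1$ on the four quarters of an active site, and $0$ elsewhere.

The number of active sites is binomial with mean at least $r$. It is therefore at least $r/2$ with probability at least $1-4/r\geq0.99$. The first quarter of an active site has $(F-G)$-mass $1/(2\Delta Q)\ge x/(4r)$, and the rest of the site has the opposite mass. This proves (a).

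We reveal the word of each bin. These words are independent and determine the full word. Under $g=0$, the length $\ell$ of one of them is Poisson with mean at most $28$, and its labels are i.i.d. Its likelihood ratio is
\[
W=\E\prod_{i=1}^\ell\{1+\sigma_ig(U_{(i)})\}.
\]
Here $\sigma_i$ is $1$ or $-1$ according as the $i$th label belongs to a sample from $F$ or from $G$. The expectation is over $g$ and the order statistics $U_{(i)}$ of $\ell$ uniform points in the bin.

Condition on $g$ and on the number of points in each site. The product then factors over the sites. An active site with one point contributes $1$, because $g$ has mean zero there. An active site with two points $U<V$ also contributes $1$. Indeed, $\E\{g(U)g(V)\}=0$ and $\E g(U)+\E g(V)=0$, while $\E g(U)=\E g(V)$ by reflection symmetry.

The probability that some active site of the bin has three or more points is at most $x\ell^3/Q^2\le\ell^3s$. The product always lies in $[0,2^\ell]$. Therefore
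\begin{equation}\label{eq-W}
|W-1|\le2^\ell\ell^3s .
\end{equation}
This gives $\E_0W^2\le1+Cs^2$ for each bin, and (b) follows.

For (c), the two likelihood ratios $W$ and $W'$ both satisfy \eqref{eq-W}. They are equal unless the word contains a label from the third sample. Given $\ell$, this has probability at most $\ell m/\Delta$ under $g=0$. Since
\[
(\sqrt W-\sqrt{W'})^2\le2(W-1)^2+2(W'-1)^2,
\]
each of the $\Delta$ bins contributes at most $Cs^2m/\Delta$ to $H^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Apply Lemma~\ref{lem-prior} with $400r$ in place of $r$, which does not increase $s$. On the event in part (a),
\[
\|F-G\|\ge\frac{x\,\Phi(200r)}{1600r}\ge\frac{x\varphi(r)}{1600}\ge\kappa .
\]
Two distributions supported on disjoint intervals are at distance at least $\Phi(1)\ge\varphi(r)\ge\kappa$. Both bounds remain true after applying a map $\psi$ from Lemma~\ref{lem-ramsey}, since $\psi$ keeps the grid intervals apart.

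In each part we construct two mixtures of models whose rank laws are within $0.1$ in total variation. An estimator that succeeds determines which mixture generated the data, and so defines a test $\phi$. Apply Lemma~\ref{lem-ramsey} to this test, with $\gamma=0.01$. On the transformed mixtures, the two error probabilities of $\phi$ sum to at least $0.86$. Each transformed mixture gives probability at least $0.99$ to $\mathcal P(\kappa,\delta)$. So some model in that class has error probability at least $1/3$.

\medskip\noindent\textbf{Part (i).}
Split the time axis into $B=\lfloor T/(2\delta)\rfloor$ groups of two blocks each. Every block has length $\delta$, except the last, whose length is between $\delta$ and $3\delta$. Under the first hypothesis, the observations in group $h$ are uniform on $(h,h+1)$, so $K=B-1$. Under the second, one group $h$ is chosen uniformly at random, and its two blocks have distributions $F$ and $G$ shifted by $h$. Then $K=B$ on the event in Lemma~\ref{lem-prior}(a).

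The overall ranks are determined by the ranks within groups, which are independent under the first hypothesis. By Lemma~\ref{lem-prior}(b), the $\chi^2$ divergence between the rank laws is at most
\[
\frac CB\big\{(T/\delta)^{Cc}-1\big\}\le\frac CB\cdot Cc\cdot\frac T\delta\le3C^2c,
\]
provided that $Cc\le1$. This is as small as required when $c$ is small.

\medskip\noindent\textbf{Part (ii).}
Use $F$ up to time $\eta_1$, then $G$ up to time $3\delta$, and then the uniform distribution on $(1,2)$. The two hypotheses are $\eta_1=\delta$ and $\eta_1=\delta+\epsilon$. The ranks in the last segment carry no information. By Lemma~\ref{lem-prior}(c) with $m=\epsilon n$, the rank laws satisfy $H^2\le C\epsilon ns^2\le Cc$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-Ar}]
We have $m/3\le s_{r,\Delta}(\kappa)^{-2}\le m$, and $\Lambda(r,\Delta)=\log2$ when $r_0=r$. The upper bound is Theorem~\ref{thm-upper} with $\Delta_k=\Delta$ and $r_k=r$. For the lower bounds, the profile of $A_r$ equals $1$ at $r$. Apply Theorem~\ref{thm-lower} with $x=3200\kappa$, for which $s_{r,\Delta}(x)\le Cs_{r,\Delta}(\kappa)$.
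\end{proof}

\section{Proofs of Section~\ref{sec-norms}}

\begin{proof}[Proof of Theorem~\ref{thm-general}]
We use that $s_{r,\Delta}(yx)\ge y\,s_{r,\Delta}(x)$ for $y\ge1$, with the reverse inequality for $y\le1$.

\medskip\noindent\textbf{Part (i).}
Fix $k$, and compute $R$, $\beta$ and $\Lambda$ from $(\Delta_k,m_k)$. Let $C_2$ be a large constant. Suppose that $A_r(\nu_k)<C_2\beta(r)\sqrt{\Lambda(r,\Delta_k)}$ for every power of two $r\le R$. Apply Lemma~\ref{lem-decomp} with $R/2<2^J\le R$. Since $\beta(2^J)\ge2^{-2/3}$ and $|\nu_k|(\R)\le2$, we get $\|\nu_k\|\le CC_2\rho^+$. This contradicts the hypothesis if its constant is large enough.

Hence some $r_k$ satisfies $s_k^2\ge C_2^2\Lambda(r_k,\Delta_k)/m_k$. It follows that
\[
\Delta_ks_k^2\ge C_2^2\,\Lambda(r_k,\Delta_k)\log\{N/(\alpha\Delta_k)\}.
\]
The last two factors are each at least $\log2$. So \eqref{eq-snr} holds and $s_k^{-2}\le m_k$, and Theorem~\ref{thm-upper} applies.

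\medskip\noindent\textbf{Part (ii).}
Let $r$ attain the maximum defining $\rho$, and take $x=c_2\beta(r)$ for a small constant $c_2$. Then $s_{r,\Delta}(x)^2\le c_2^2/m$, and Theorem~\ref{thm-lower} applies.

\medskip\noindent\textbf{Part (iii).}
The sum defining $\rho^+$ has $O(\log(e\Delta))$ terms, and $\Lambda\le\log(2+\log\Delta)$. This gives the first claim. If $\varphi(r)\gtrsim r^{-\gamma}$, taking $r=1$ and $r=\lfloor R\rfloor$ gives $\rho\gtrsim m^{-1/2}+R^{-\gamma}$.

Now assume only that $\varphi(r)\lesssim r^{-\gamma}$. We have $\Lambda(r,\Delta)\le\log(2+\min\{\log r,\log(R/r)\})$. So for each $a>0$, summing over the powers of two $r\le R$,
\begin{equation}\label{eq-geom}
\sum_r r^{-a}\sqrt{\Lambda(r,\Delta)}\le C_a,\qquad\sum_r(r/R)^a\sqrt{\Lambda(r,\Delta)}\le C_a .
\end{equation}
If $\gamma\ge2/5$, use $\varphi(r)\lesssim r^{-2/5}$ and apply \eqref{eq-geom} to each of the three terms of $\beta$. Since $m\le\Delta$,
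\begin{equation}\label{eq-param}
\rho^+\lesssim m^{-1/2}+(\Delta m)^{-1/4}+R^{-2/5}\le3m^{-1/2}.
\end{equation}
If $\gamma<2/5$, observe that
\[
\Big(\frac r{\Delta m}\Big)^{1/4}=\big(m^{-1/2}\big)^{3/8}\big\{(r/R)^{2/5}\big\}^{5/8}.
\]
Thus $\beta(r)\le m^{-1/2}+(r/R)^{2/5}$, and \eqref{eq-geom} gives $\rho^+\lesssim m^{-1/2}+R^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-p}]
Here $\gamma=1-1/p$. The function $u\mapsto u^{-1/2}+(\Delta u^{1/4})^{-\gamma}$ is of order $\kappa$ at $u=m$. Multiplying $u$ by $y\ge1$ divides it by at least $y^{\gamma/4}$. We now use Theorem~\ref{thm-general}(iii). For the upper bound, apply part (i) of that theorem with a large multiple of $m$. For the lower bounds, apply part (ii) with $\max\{1,\Delta/L\}$ and with $\epsilon n$ in place of $m$. Under the respective hypotheses, these are at most a small multiple of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-class}]
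Each $A_r$ is ordinal, finitely many interval partitions have a common refinement, and the tail of the series \eqref{eq-star} is controlled by $|\nu|(\R)$. Hence $\|\cdot\|_*$ is ordinal. Its profile is
\[
r^{-1}\sum_{j\ge0}2^{-2j/5}\min\{2^j,2r\}\asymp r^{-2/5}.
\]
So (c) implies (b). Letting $J\to\infty$ in Lemma~\ref{lem-decomp} shows that (b) implies (c).

Assume (b), and take $m_k=C_0\|\nu_k\|^{-2}$ with $C_0$ large. Lemma~\ref{lem-decomp} with $J=0$ gives $\|\nu_k\|\le8\varphi(1)$, so $m_k\ge1$. The hypothesis in (d) says that $m_k\le\Delta_k/\log\{N/(\alpha\Delta_k)\}$. By \eqref{eq-param}, $\|\nu_k\|\ge C\rho^+(\Delta_k,m_k)$. Theorem~\ref{thm-general}(i) now gives (d).

Taking $\alpha=1/4$ and $\Delta_k=\delta n$ shows that (d) implies (a).

Finally, assume (a). Take $n=1$, $T=4\delta$ and $\kappa^2=C_0(\log4)/\delta$. Then \eqref{eq-nodet} fails, so Theorem~\ref{thm-general}(ii) with $m=\Delta=\delta$ forces
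\[
\kappa>c\rho(\delta,\delta)\ge c\,\varphi(\lfloor\delta^{5/4}\rfloor).
\]
Given $r$, choose $\delta=\lfloor r^{4/5}\rfloor$. By \eqref{eq-Phi}, $\varphi(r)\le2\varphi(\lfloor\delta^{5/4}\rfloor)\lesssim\delta^{-1/2}\lesssim r^{-2/5}$, which is (b).
\end{proof}

\end{document}
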